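\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Cl}{\mathcal C}
\newcommand{\La}{\mathcal L}
\newcommand{\Lb}{\overline{\mathcal L}}
\newcommand{\En}{\mathcal H}
\newcommand{\Tr}{\mathcal T}
\newcommand{\dd}{\mathsf d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf\Large Minimax Rates for the Estimation of a Weighted Manifold and its Spectrum from a Proximity Graph of Bounded Average Degree}
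\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximity graph of bounded average degree is built on $n$ samples from an unknown smooth density on an unknown closed manifold of dimension $d\ge2$. Only its adjacency matrix is observed. We determine, up to a factor $n^{o(1)}$, the minimax rate for estimating the Riemannian metric, the density, and the eigenvalues of the weighted Laplace-Beltrami operator. Below the percolation threshold, no nonzero eigenvalue can be estimated consistently. Anywhere above it, if edges are drawn according to geodesic distance, the rate is $n^{-1/2}$ in every dimension. For eigenvalues this is also the best rate available to someone who is given the manifold and the positions of all the samples. If edges are drawn according to ambient Euclidean distance, the rate is $n^{-1/2}+n^{-2/d}$. The main step is to show that the bias of certain statistics of the graph Laplacian is a contraction as a function of the unknown model. The bias can then be removed to all orders without being computed.
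\end{abstract}

\tableofcontents

\section{Introduction}

Draw $n$ independent points from a density $\rho$ on a closed $d$-dimensional manifold $\M$, and join two of them when their distance is at most $\e$. The Laplacian of this graph is the usual proxy, in spectral clustering and manifold learning, for the operator
\[
\Delta_\rho f:=-\rho^{-1}\dv(\rho^2\nabla f).
\]
Garc\'ia Trillos, Li and Venkatraman \cite{GLV} formulated the estimation of the eigenpairs of $\Delta_\rho$ as a minimax problem. For densities with about two derivatives and an $H^1$ loss they found the rate $n^{-2/(d+4)}$, and showed that graph Laplacians essentially attain it. The degrees of their graphs grow like a power of $n$. They ask about optimal rates for sparser graphs. They also observe that the rate $n^{-1/d}$, obtained in \cite{AV2} at bounded average degree, is optimal in the sense of homogenization, which is a different matter from statistical optimality. This leads to the following question.
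\begin{center}
\textit{How much can be learned about $\M$, $\rho$ and the spectrum of $\Delta_\rho$\\ if the data cloud is discarded and only a sparse proximity graph is kept?}
\end{center}
We answer it for smooth models.
\begin{enumerate}
\item Below the percolation threshold, models with different spectra can produce asymptotically indistinguishable graphs.
\item Above the threshold, the graph built from geodesic distances determines the metric and the density, with any fixed number of derivatives, to precision $n^{-1/2+o(1)}$. For $d\ge3$ this is much finer than the length of an edge.
\item For the graph built from Euclidean distances there is one further obstruction, of order $\e^2$, which comes from the unknown embedding.
\end{enumerate}

\subsection{Setup}

Fix $d\ge2$, constants $0<\rho_{\min}<\rho_{\max}$, and positive constants $K_0,K_1,\dots$

\begin{definition}[Model classes]
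The class $\mathbf M$ consists of the triples $\theta=(\M,g,\rho)$ in which $(\M,g)$ is a closed connected Riemannian $d$-manifold with injectivity radius at least $1/K_0$, $\rho$ is a probability density on $\M$, and
\[
\rho_{\min}\le\rho\le\rho_{\max},\qquad |\nabla^j\mathrm{Rm}|+|\nabla^j\rho|\le K_j\quad(j\ge0).
\]
The class $\mathbf M_E$ consists of models in $\mathbf M$ together with an isometric embedding, of reach at least $1/K_0$, in a Euclidean space of arbitrary dimension.
\end{definition}

Volumes, and hence diameters, are bounded on $\mathbf M$. By the Cheeger--Gromov theorem, $\mathbf M$ is compact for smooth convergence modulo diffeomorphisms.

Fix $\kappa>0$, let $n=\lfloor\kappa\e^{-d}\rfloor$, and let $x_1,\dots,x_n$ be independent with density $\rho$. The observation is the unweighted graph $\mathcal G_n$ on $\{1,\dots,n\}$ given by one of two rules:
\begin{itemize}
\item the \emph{geodesic rule} on $\mathbf M$: $i\sim j$ if $d_g(x_i,x_j)\le\e$;
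\item the \emph{Euclidean rule} on $\mathbf M_E$: $i\sim j$ if $|x_i-x_j|\le\e$.
\end{itemize}
An estimator may use $\mathcal G_n$, $\e$, $\kappa$ and the constants of the class. It has no access to the $x_i$ or to $\M$. We write $\alpha_c\in(0,\infty)$ for the critical intensity above which the graph joining points of a Poisson process on $\R^d$ at distance at most $1$ has an infinite component.

A model can only be recovered up to diffeomorphism. For a fixed $k\ge0$ we therefore use the loss
\[
\dist_k(\theta,\theta'):=1\wedge\inf_{\Psi}\Bigl(\|\Psi^*g'-g\|_{C^k(\M)}+\|\rho'\circ\Psi-\rho\|_{C^k(\M)}\Bigr),
\]
where $\Psi$ ranges over diffeomorphisms $\M\to\M'$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\Delta_\rho$, and fix $l\ge2$. The two minimax risks are
\[
\mathfrak M_n:=\inf_{\hat\theta}\sup_\theta\E\dist_k(\theta,\hat\theta(\mathcal G_n)),\qquad
\mathfrak M_n^{(l)}:=\inf_{\hat\lambda}\sup_\theta\E|\hat\lambda(\mathcal G_n)-\lambda_l|.
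\]
The min-max principle gives $\mathfrak M_n^{(l)}\le C_l\mathfrak M_n$. So we prove lower bounds for $\mathfrak M_n^{(l)}$ and upper bounds for $\mathfrak M_n$.

\subsection{Main Results}

Set
\[
\eta_n:=\begin{cases}n^{-1/2}&\text{for the geodesic rule},\\ n^{-1/2}+n^{-2/d}&\text{for the Euclidean rule}.\end{cases}
\]
In all lower bounds, the $K_j$ are assumed large enough for the classes to contain the explicit models of Section~\ref{s.lower}.

\begin{theorem}\label{t.lower}
There is $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] $\mathfrak M_n^{(l)}\ge c\eta_n$. The bound $cn^{-1/2}$ holds even if $(\M,g)$ and $x_1,\dots,x_n$ are revealed.
\item[(b)] If $\kappa\rho_{\min}<\alpha_c$, then $\mathfrak M_n^{(l)}\ge c$. In fact there are two fixed models with different $\lambda_l$ for which the total variation distance between the laws of $\mathcal G_n$ tends to zero.
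\end{enumerate}
\end{theorem}

Our principal result is that (a) is sharp throughout the supercritical phase.

\begin{theorem}\label{t.upper}
Suppose that $\kappa\rho_{\min}>\alpha_c$. For either rule, and for all $k\ge0$ and $\delta,q>0$, there is an estimator $\hat\theta(\mathcal G_n)\in\mathbf M$ such that, for all large $n$,
\[
\sup_\theta\P\bigl[\dist_k(\theta,\hat\theta)>n^\delta\eta_n\bigr]\le n^{-q}.
\]
Consequently $\mathfrak M_n$ and $\mathfrak M_n^{(l)}$ are both equal to $n^{o(1)}\eta_n$.
\end{theorem}

\begin{remark}[Eigenfunctions]
Suppose that $\lambda_l$ is simple and at distance $\gamma_l$ from the rest of the spectrum. Let $\hat f_l$ be the $l$-th eigenfunction of $\hat\theta$, and let $\Psi$ nearly attain the infimum in $\dist_k$. Perturbation theory for quadratic forms gives $\|\hat f_l\circ\Psi-f_l\|_{H^1(\M)}\le C_l\gamma_l^{-1}n^\delta\eta_n$, up to the choice of sign.
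\end{remark}

For $d\ge4$ and the Euclidean rule, we also obtain the rate at every higher connectivity.

\begin{corollary}\label{c.dense}
Let $d\ge4$, and let $\e_n\to0$ satisfy $\liminf n\e_n^d\rho_{\min}>\alpha_c$. For the Euclidean rule with radius $\e_n$, both minimax risks are equal to $\e_n^{2+o(1)}$.
\end{corollary}

In this setting, then, the sparsest supercritical graphs have the best exponent.

\begin{remark}[Scope]
Our models are smoother than those of \cite{GLV}, so Theorem~\ref{t.upper} does not conflict with their lower bound. We do not determine the rate at a prescribed finite smoothness, remove the factor $n^\delta$, or treat $\kappa\rho_{\min}=\alpha_c$. The estimator is defined by a search over the model class, and we make no claim about its computational cost.
\end{remark}

\subsection{Key Ideas in the Proof of Theorem~\ref{t.upper}}

The first $N$ eigenvectors of the graph Laplacian map the giant component into $\R^N$. Our statistic $S$ records the eigenvalues and two weighted empirical measures of the image. Up to a rotation of $\R^N$, it is a function of the adjacency matrix. Its limit $\overline S(\theta)$ is described by a homogenized operator, and it determines $\theta$ with almost Lipschitz stability. A local change of the graph moves $S$ by about $1/n$, so $S$ fluctuates at the scale $n^{-1/2}$.

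The difficulty is the bias $\mathbf b(\theta)=\E_\theta S-\overline S(\theta)$. Removing it by an expansion would require homogenization to order $\e^{d/2}$ on a curved, inhomogeneous percolation cluster. We only prove that $\|\mathbf b\|\le\e^c$ for a small $c>0$. But we also prove that the derivative of $\E_\theta S$ along a segment of models is essentially Lipschitz. A small function with a Lipschitz derivative has a small derivative, so
\[
\|\mathbf b(\theta)-\mathbf b(\theta')\|\le\e^{c/4}\|\theta-\theta'\|_{C^4}.
\]
If the same graph is typical for $\theta$ and $\theta'$, then $\E_\theta S$ and $\E_{\theta'}S$ agree to about $n^{-1/2}$. Hence $\Delta=\|\overline S(\theta)-\overline S(\theta')\|$ satisfies, roughly, $\Delta\le n^{-1/2}+\e^{c/4}\Delta^{1-\delta}$. For small $\delta$ this forces $\Delta\lesssim n^{-1/2}$, however small $c$ is.

\subsection{Literature Review}

\textbf{Minimax Spectral Estimation.} Following \cite{GLV}, Chaubet and Divol \cite{CD} found the eigenvalue rate $n^{-1/2}+n^{-4s/(4s+d)}$ for a closely related family of operators and densities of smoothness $s\ge2$. There the manifold is known and the samples are observed. Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS} proved central limit theorems at the scale $n^{-1/2}$ for graph Laplacian eigenvalues centered at their means, for graphs with polynomially growing degrees.

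\medskip\noindent
\textbf{Geometry from a Graph.} Huang, Jiradilok and Mossel \cite{HJM1,HJM2} reconstruct a manifold from a graph with conditionally independent edges, again with polynomially growing degrees. At bounded average degree, the geometry of the giant component is studied in \cite{DGM} and the detection of first homology in \cite{Gor}. We know of no earlier result that recovers the metric at a nearly parametric rate from such a graph.

\medskip\noindent
\textbf{Homogenization on Percolation Clusters.} The closest analytic work is the following.
\begin{itemize}
\item Armstrong and Venkatraman \cite{AV1,AV2}, building on \cite{AD}, prove large-scale regularity and the rate $n^{-1/d}$ (with a logarithm if $d=2$) for Poisson clouds of constant supercritical intensity in Euclidean domains. They note in \cite{AV1} that the homogenization estimate can be extended to manifolds and varying intensities. Green's function estimates for bond percolation are in \cite{DG}.
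\item Lemma~\ref{l.decay}, Proposition~\ref{p.green} and the error bound in Proposition~\ref{p.homog} are weaker estimates of the same kind. We prove them because we need uniformity in the intensity and the metric. The proofs use the compactness method of \cite{AL}, Tartar's oscillating test functions, and sensitivity estimates in the spirit of \cite{GO}.
\item Gu and Zhao \cite{GZ} proved that the diffusivity of supercritical Bernoulli percolation is smooth. Proposition~\ref{p.homog} contains the continuum analogue.
\end{itemize}
Matching a biased statistic to its expectation is the principle of indirect inference \cite{GMR}. Embeddings by eigenfunctions go back to \cite{BBG}.

\subsection{Outline}

Section~\ref{s.lower} proves Theorem~\ref{t.lower}. Section~\ref{s.upper} proves Theorem~\ref{t.upper} and Corollary~\ref{c.dense}. Three lemmas on percolation clusters are proved in Appendix~\ref{app}.

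\medskip\noindent
\textbf{Additional Notation.} We write $B_R(x)$ for the geodesic ball of radius $R\e$, and
\[
\dd(x,y):=1+d_g(x,y)/\e,\qquad \ell:=\log^2(1/\e),\qquad \ell_*:=\ell^{d+3}.
\]
Note that $\e\,\dd\le C$. The volume measure is $dx$. Constants $c,C$ may change from line to line and are uniform over the model class. The parameter $\e$ is always assumed small.

\section{Lower Bounds}\label{s.lower}

\subsection{Preliminaries}

If two models give laws $\P,\P'$ for the observation, Le Cam's inequality reads
\begin{equation}\label{e.lecam}
\mathfrak M_n^{(l)}\ge\tfrac12|\lambda_l-\lambda_l'|\,\bigl(1-\mathrm{TV}(\P,\P')\bigr).
\end{equation}
Let $\rho_*\in(\rho_{\min},\rho_{\max})$. Take a rectangular flat torus of volume $1/\rho_*$ whose first side is more than $l$ times as long as the others. Embed it as a product of circles, so that both rules are translation invariant. For the density $\rho_*$, the eigenvalue $\lambda:=\lambda_l=\rho_*\omega^2$ is double, with normalized eigenfunctions $f=\sqrt2\cos(\omega x_1+\beta)$.

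Perturb the density to $\rho_*(1+tb)$, where $b$ is smooth and has mean zero. The derivative at $t=0$ of the Rayleigh quotient of $f$ is
\[
\int b\,\bigl(2\rho_*^2|\nabla f|^2-\lambda\rho_*f^2\bigr)=-3\lambda\rho_*\int b\cos(2\omega x_1+2\beta).
\]
With $\hat b:=\rho_*\int b\,e^{2i\omega x_1}$, first order perturbation theory gives, as $t\downarrow0$,
\begin{equation}\label{e.split}
\lambda_l(\rho_*(1+tb))=\lambda\bigl(1-3(-1)^l\,t\,|\hat b|\bigr)+O(t^2).
\end{equation}

\subsection{Proof of Theorem~\ref{t.lower}(a)}

Take $\hat b\ne0$ and compare $t=0$ with $t=cn^{-1/2}$. The Kullback--Leibler divergence between the laws of the full samples is at most $Cc^2$. Then \eqref{e.lecam}, \eqref{e.split} and Pinsker's inequality give the bound $cn^{-1/2}$.

For the Euclidean rule, consider two embeddings of the unit sphere $\mathbb S^d$:
\[
x\mapsto rx,\qquad x\mapsto r'\bigl(x/\sqrt2,\ xx^{\mathsf T}/2\bigr).
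\]
They induce round metrics of radii $r$ and $r'$. For two points at angle $\vartheta$, the squared Euclidean distances are
\[
2r^2(1-\cos\vartheta)\qquad\text{and}\qquad 2r'^2(1-\cos\vartheta)\,\frac{3+\cos\vartheta}4 .
\]
Both increase with $\vartheta\in[0,\pi]$. Choose $r$ so that the first sphere has volume $1/\rho_*$, and set $r'=r(1-\e^2/(8r^2))^{-1/2}$. The two distances then equal $\e$ at the same angle. Under uniform sampling the two graphs therefore have exactly the same law, for any number of samples. Since $\lambda_l$ is proportional to $r^{-d-2}$, \eqref{e.lecam} gives $\mathfrak M_n^{(l)}\ge c\e^2$. \qed

\subsection{Proof of Theorem~\ref{t.lower}(b)}

Choose $\rho_*$ and $\kappa'>\kappa$ with $\kappa'\rho_*<\alpha_c$. Choose nonzero $y,y'$ in the torus with $|1+e^{2i\omega y_1}|\ne|1+e^{2i\omega y_1'}|$. Let $Q_0$ be a small open cube such that $Q_0$, $Q:=Q_0+y$, $Q':=Q_0+y'$ and a fourth cube $Q''$ have disjoint closures. Take $b\in C_c^\infty(Q_0)$ with mean zero and $\hat b\ne0$, and put
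\[
\rho=\rho_*\bigl(1+tb+tb(\cdot-y)\bigr),\qquad \rho'=\rho_*\bigl(1+tb+tb(\cdot-y')\bigr).
\]
By \eqref{e.split}, $\lambda_l(\rho)\ne\lambda_l(\rho')$ for a small fixed $t>0$.

Let $\xi,\xi'$ be Poisson processes with intensities $\kappa'\e^{-d}\rho$ and $\kappa'\e^{-d}\rho'$. With probability $1-o(1)$ each has at least $n$ points, and then $n$ of its points chosen at random span a copy of $\mathcal G_n$. So it suffices to compare the laws of $\mathbf N(\xi)$ and $\mathbf N(\xi')$, where $\mathbf N$ lists the number of components of each isomorphism type.

\medskip\noindent\textbf{Step 1: Moving the bump.}
Tile $Q$ by congruent boxes of side between $L\e$ and $2L\e$, with $L$ a large constant. For a set $A$ of boxes, let $T_A$ exchange the contents of each box of $A$ with those of its translate in $Q'$. These maps form a group. Let $Q_1\subset Q$ be a cube of boxes that contains the support of $b(\cdot-y)$, with $\partial Q_1$ at distance at least $c$ from that support and from $\partial Q$. Let $\mathcal S$ be the set of boxes within $\ell$ boxes of $\partial Q_1$. Then $|\mathcal S|\le C\ell\e^{1-d}=o(n)$. If $A$ is deterministic and $A\triangle Q_1\subset\mathcal S$, then $T_A\xi$ has the law of $\xi'$.

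Call a box of $\mathcal S$ \emph{bad} if, for some $A$, the graph of $T_A\xi$ has a component with more than $L/10$ vertices that meets the box or its translate. This event is invariant under every $T_A$. It depends only on the $3^d$ surrounding boxes and their translates. Subcritical cluster sizes have exponential tails \cite[Lemma 10.2]{Pen03}, so its probability is at most $2^{3^d}CL^de^{-cL}$.

Call a bad box \emph{attached} if it is linked to $\partial Q_1$ by a chain of bad boxes with steps of at most two boxes. For large $L$, counting chains shows that with probability $1-o(1)$ all attached boxes lie within $\ell/2$ boxes of $\partial Q_1$. On this event, which we call $\Omega$, let $A$ be the union of $Q_1$, the attached boxes and all boxes touching them. Off $\Omega$, let $A=Q_1$. Each event $\{A=A_0\}$ is invariant under $T_{A_0}$. Hence $T_A\xi$ still has the law of $\xi'$.

An \emph{interface box} is one that touches a box on the other side of $\partial A$. On $\Omega$ no interface box is bad, since it would then be attached and all its neighbors would lie in $A$. Components that meet no interface box and no translate of one are fixed or translated by $T_A$. All other components, before and after the exchange, have at most $L/10$ vertices. Thus
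\[
\Xi:=\mathbf 1_\Omega\bigl(\mathbf N(T_A\xi)-\mathbf N(\xi)\bigr)
\]
is supported on the finitely many types $\tau$ with at most $L/10$ vertices.

\medskip\noindent\textbf{Step 2: The size of $\Xi$.}
Let $p_\tau$ be the probability that the graph of $\xi$ in a cube of side $L\e$ inside $Q''$ is exactly $\tau$. By translation invariance, the expected number of induced copies of $\tau$ near a given box of $\mathcal S$ is at most $Cp_\tau$.

Let $B$ be an independent uniform subset of $\mathcal S$. Then $T_B\xi$ has the law of $\xi$ and yields the same $\Omega$ and $A$. On $\Omega$, let $F_\tau(B)$ count the components of type $\tau$ in $T_B\xi$ that meet an interface box or its translate. Then
\[
\Xi_\tau(T_B\xi)=F_\tau(B\triangle(A\cap\mathcal S))-F_\tau(B),
\]
and given $\xi$ the two terms have the same law. At most $C$ components meet any box, because distinct components are $\e$-separated. So changing one element of $B$ changes $F_\tau$ by at most $C$, and only if a copy of $\tau$ lies near that box or its translate before or after the change. The Efron--Stein inequality gives
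\begin{equation}\label{e.Xi}
\E\,\Xi_\tau^2\le C|\mathcal S|\,p_\tau .
\end{equation}

\medskip\noindent\textbf{Step 3: Hiding $\Xi$.}
Place $cn$ disjoint cells in $Q''$, each a cube of side $L\e$ surrounded by a margin of width $2\e$. Call a cell \emph{free} if its margin is empty and its cube is either empty or carries one of the types $\tau$. With probability $1-o(1)$ there are at least $cn$ free cells.

Condition on the set of free cells and on all points outside them. This fixes $\Xi$, and $\mathbf N(\xi)$ becomes a constant vector plus a multinomial vector. Shifting coordinate $\tau$ by one changes the law of the latter by at most $C(np_\tau)^{-1/2}$ in total variation. Indeed, given the other nonempty types, this coordinate is binomial, with variance at least $cnp_\tau$ outside an exponentially unlikely event. By \eqref{e.Xi},
\[
\mathrm{TV}\bigl(\mathbf N(\xi),\mathbf N(\xi')\bigr)\le o(1)+C\sum_{\tau:\,p_\tau>0}\frac{\E|\Xi_\tau|}{\sqrt{np_\tau}}\le o(1)+C\sqrt{|\mathcal S|/n}\longrightarrow0 .
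\]
Now apply \eqref{e.lecam}. \qed

\section{An Upper Bound Through Graph Laplacians}\label{s.upper}

From now on $\kappa\rho_{\min}>\alpha_c$. Fix a compact interval $J\subset(\alpha_c,\infty)$ whose interior contains $[\kappa\rho_{\min},\kappa\rho_{\max}]$.

\subsection{A Priori Bounds}

We work with Poisson samples, in a family wide enough to contain the interpolations used later.

\begin{definition}[Admissible graphs]
Let $g$ be a smooth metric within a fixed small $C^4$ distance of the metric of a model in $\mathbf M$, or the metric of the flat unit torus. Let $\alpha:\M\to J$ satisfy $\|\alpha\|_{C^4}\le C$. The vertices of an \emph{admissible graph} are a Poisson process of intensity $\e^{-d}\alpha\,dx$ and a bounded number of deterministic \emph{extra points}. Its edges are given by a deterministic symmetric measurable rule that joins all pairs with $d_g\le\e$ and no pair with $d_g>\e+\e^2$. Edges between two extra points may be omitted.
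\end{definition}

The Euclidean rule qualifies, since the reach bound shows that $|x-y|\le\e$ implies $d_g(x,y)\le\e+C\e^3$.

A quantity is \emph{negligible} if it is $O(\e^q)$ for every $q$, uniformly over admissible graphs. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $X\prec X'$ if, for every $\delta>0$, w.o.p.\ $|X|\le\e^{-\delta}X'$. The variables whose moments we take are bounded by powers of $\e^{-1}$ and of the number of vertices, so bounds of this form pass to their moments. We write $\P^x,\E^x$ when $x$ is added as an extra point.

Let $\Cl$ be the set of vertices whose component has at least $\ell^{d+2}$ vertices. Membership in $\Cl$ is a local property of the abstract graph. Let $\pi(z)$ be the point of $\Cl$ nearest to $z\in\M$, with ties broken by a fixed rule. A function $u$ on $\Cl$ is extended to $\M$ as $u\circ\pi$. Let $W(z)$ be the least $s\in\{4,8,16,\dots\}$ such that $\pi(B_3(z))$ lies in one component of the graph induced on $B_s(z)$.

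\begin{lemma}\label{l.geom}
W.o.p.\ every ball $B_2(z)$ has at most $\ell$ vertices, $\Cl$ is nonempty and connected, and $W\le C\ell$ everywhere. Without extra points, and for $s\le\ell$, each of the following has probability at most $Ce^{-cs}$: that $W(z)>s$, and that a component outside $\Cl$ meets $B_2(z)$ and leaves $B_s(z)$. These tail bounds hold for all $s$ for the Poisson graph on $\R^d$ with $\e=1$ and constant intensity in $J$, with the infinite cluster $\Cl_\infty$ in place of $\Cl$.
\end{lemma}

For functions on $\Cl$, define
\[
\mathsf Lu(x):=\sum_{y\sim x}(u(x)-u(y)),\qquad \La:=\e^{-2}\mathsf L,\qquad P:=(1+\La)^{-1},\qquad \langle u,v\rangle:=\e^d\sum_{\Cl}uv .
\]

The limit of $\La$ is described by the Poisson graph on $\R^d$ of constant intensity $\alpha$. In that graph put $\mathbf E[F]:=\alpha\E^0[F\mathbf 1_{0\in\Cl_\infty}]$ and $m(\alpha):=\mathbf E[1]$. By monotonicity, $m\ge c$ on $J$. For a unit vector $e$ and $T\ge1$, let
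\begin{equation}\label{e.sigma}
\sigma_T(\alpha):=\inf_\phi\mathbf E\Bigl[T^{-1}\phi(0)^2+\frac12\sum_{y\sim0}\bigl(e\cdot y+\phi(y)-\phi(0)\bigr)^2\Bigr],\qquad \sigma(\alpha):=\lim_{T\to\infty}\sigma_T(\alpha),
\end{equation}
where $\phi$ ranges over stationary functions on $\Cl_\infty$ with all moments finite. Clearly $0\le\sigma_T\le C$.

\begin{lemma}\label{l.flat}
For $\alpha\in J$ we have $\sigma(\alpha)>0$. The Markov kernel $Q=(1+T\mathsf L)^{-1}$ on $\Cl_\infty$ satisfies
\[
\mathbf E\sum_yQ(0,y)\,y\otimes y=2T\sigma_T(\alpha)\,\mathrm{Id},\qquad \mathbf E\sum_yQ(0,y)|y|^4\le CT^4 .
\]
\end{lemma}

\subsection{Green's Function Estimates Above the Percolation Threshold}

Write $\nabla u$ for the difference of $u$ along an edge, and set
\[
\En(u;B):=\sum_{\text{edges in }\Cl\cap B}|\nabla u|^2+\e^2\sum_{\Cl\cap B}|u|^2,\qquad
[u](w):=\operatorname*{osc}_{B_{\ell_*}(w)}u+\e\sup_{B_{\ell_*}(w)}|u| .
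\]
We also use $\En$ for the bilinear form, and omit $B$ when $B=\M$. Summing along the paths given by Lemma~\ref{l.geom}, we find
\begin{equation}\label{e.local}
[u](w)^2\prec\En(u;B_{2\ell_*}(w)).
\end{equation}
In this subsection all bounds hold simultaneously for all the functions and points involved.

\begin{lemma}\label{l.decay}
If $2\ell_*\le R\le C/\e$ and $(1+\La)u=0$ on $\Cl\cap B_R(w)$, then $[u](w)^2\prec R^{-d}\En(u;B_R(w))$.
\end{lemma}

Let $G_z(x,y)$ be the matrix of $(\mathsf L-z\e^2)^{-1}$, extended by $\pi$ in both variables, and let $G:=G_{-1}=\e^{-2}P$. Let $\nabla_x$ denote the difference between the values at any two points of $B_{\ell_*}(x)$.

\begin{proposition}\label{p.green}
For all complex $z$ with $|z|\le C$ and $\dist(z,\operatorname{spec}\La)\ge c$,
\begin{equation}\label{e.green}
G_z(x,y)\prec\dd(x,y)^{2-d},\qquad \nabla_xG_z(x,y)\prec\dd(x,y)^{1-d},\qquad \nabla_x\nabla_yG_z(x,y)\prec\dd(x,y)^{-d}.
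\end{equation}
\end{proposition}

\begin{proof}
Let $v=\nabla_xG(x,\cdot)$, so that $\En(v,u)=\nabla_xu$ for all $u$. Taking $u=v$ and using \eqref{e.local} gives $\En(v)\prec1$, and so $[v]\prec1$ everywhere.

For $R\ge10\ell_*$, let $\En'$ be the part of $\En$ carried by the complement of $B_R(x)$. Define $u$ by $\En(u,\cdot)=\En'(v,\cdot)$. Then $\En(u)\le\En'(v)$, and $(1+\La)u=0$ in $B_R(x)$. By Lemma~\ref{l.decay},
\[
\En'(v)=\En(u,v)=\nabla_xu\prec R^{-d/2}\En'(v)^{1/2},
\]
so $\En'(v)\prec R^{-d}$. Take $R=\dd(x,y)/4$ and apply Lemma~\ref{l.decay} to $v$ in $B_R(y)$. This gives $[v](y)\prec\dd(x,y)^{-d}$, which contains the third bound for $G$. It also gives the second when $\dd(x,y)\ge c/\e$. For closer $y$, sum oscillations outward along the geodesic from $x$ through $y$. Finally, $G\ge0$ and $\sum_{y\in\Cl}G(x,y)=\e^{-2}$. So $G(x,y)\prec\e^{d-2}$ at some $y$ with $\dd(x,y)\ge c/\e$, and a further summation gives the first bound.

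For general $z$, the resolvent identity gives
\[
G_z=\sum_{i=0}^{2d+1}(1+z)^iGP^i+(1+z)^{2d+2}\e^2\,GP^d(\La-z)^{-1}P^dG .
\]
Each $GP^i$ satisfies \eqref{e.green}, because $\e\,\dd\le C$ and
$\sum_{w\in\Cl}\dd(x,w)^{1-d}\dd(w,y)^{1-d}\prec\dd(x,y)^{2-d}$.
Repeated convolution of the first bound also gives $P^d(x,y)\prec\e^d$. Hence $P^dG\prec\e^{d-2}$ and $\nabla_y(P^dG)\prec\e^{d-1}$. By Cauchy--Schwarz, the last term in the expansion, with $j\in\{0,1,2\}$ differences, is $\prec\e^{d-2+j}$.
\end{proof}

\subsection{Concentration Bounds and Higher Differences}

Call a graph \emph{regular} if it satisfies the first sentence of Lemma~\ref{l.geom} and the conclusion of Proposition~\ref{p.green}. Bounds for regular graphs below are deterministic. The loss hidden in $\prec$ is a fixed power of $\ell$ and of the loss in \eqref{e.green}.

A \emph{cube of graphs} with sites $w_1,\dots,w_k$ is a family $(\Gamma_A)_{A\subset\{1,\dots,k\}}$ of regular graphs such that $\Gamma_A$ and $\Gamma_{A\cup\{i\}}$ differ only inside $B_{20}(w_i)$. Here $k$ is any fixed integer. Let $\mathcal V$ be the union of their vertex sets, enlarged by any points at which we wish to evaluate functions. For a quantity $u$ depending on the graph, put
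\[
D_Au:=\sum_{B\subset A}(-1)^{|A\setminus B|}u(\Gamma_B).
\]
Let $\Tr(A)$ be the maximum of $\prod_{\{w,w'\}}\dd(w,w')^{-d}$ over trees on $(w_i)_{i\in A}$, the product being over the edges of the tree. Define $\Tr(A,x)$ in the same way with $x$ as an additional vertex. We call $u$ \emph{tame} if, for all cubes,
\[
D_Au(x)\prec\Tr(A,x)\qquad\text{for all $A$ and all }x\in\mathcal V .
\]
For $A=\emptyset$ this says that $u\prec1$. We record three properties.
\begin{enumerate}
\item[(T1)] If $u\prec1$ and $u(x)$ depends only on the graph in $B_{\ell_*}(x)$, then $u$ is tame. Indeed, $D_Au(x)$ vanishes unless all the sites are near $x$.
\item[(T2)] A smooth function of finitely many tame functions, with derivatives of polynomial growth, is tame. To see this, interpolate the arguments multilinearly on $[0,1]^k$. Then use the chain rule and the inequality $\Tr(A,x)\Tr(B,x)\le\Tr(A\cup B,x)$ for disjoint $A,B$. The function may take values in a Hilbert space, and only $|A|$ derivatives are used to bound $D_A$.
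\item[(T3)] If $u$ is tame, then $F=\e^d\sum_{\mathcal V}u$ satisfies
\begin{equation}\label{e.scalar}
D_AF\prec\e^d\,\Tr(A)\qquad(A\ne\emptyset).
\end{equation}
In particular $F$ is tame as a constant function. Indeed, reattaching the tree neighbors of $x$ to the nearest of them shows that $\Tr(A,x)\le C\Tr(A)\sum_{i\in A}\dd(x,w_i)^{-d}$.
\end{enumerate}

\begin{proposition}\label{p.tame}
Let $f$ be a fixed function with $|f|\le1$, and suppose that $z$ is as in Proposition~\ref{p.green} for every graph of the cube. Then $u=(\La-z)^{-1}f$ is tame. Moreover,
\begin{equation}\label{e.first}
[u](x)\prec\e,\qquad D_{\{i\}}u(x)\prec\e\,\dd(x,w_i)^{1-d}.
\end{equation}
\end{proposition}

\begin{proof}
To compare graphs with different clusters, we write all the equations on $\mathcal V$. Define
\[
H(u,v):=\sum_{\text{edges of }\Cl}\nabla u\nabla v-z\e^2\sum_\Cl uv+\sum_{x\in\mathcal V\setminus\Cl}\bigl(u(x)-u(\pi x)\bigr)\bigl(v(x)-v(\pi x)\bigr)
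\]
and $F(v):=\e^2\sum_\Cl fv$. The extension of $u$ solves $H(u,\cdot)=F$. The inverse of $H$ has matrix $G_z(x,y)+\mathbf 1_{x=y\notin\Cl}$, which satisfies \eqref{e.green}.

Each term of $H$ and $F$ depends on the graph only within distance $C\ell^{d+2}\e$. So for $B\neq\emptyset$, $D_BH$ and $D_BF$ vanish unless the sites in $B$ are within $\ell_*\e$ of one another. In that case, for $i\in B$,
\[
D_BH(u',v)\prec[u'](w_i)\,[v](w_i),\qquad D_BF(v)\prec\e\,[v](w_i).
\]

We show by induction on $|A|$ that $[D_Au](x)\prec\e\,\Tr(A,x)$, which implies tameness. For $A=\emptyset$, this follows by summing \eqref{e.green}. For $A\ne\emptyset$, the Leibniz rule gives
\[
H(D_Au,v)=D_AF(v)-\sum_{\emptyset\ne B\subset A}D_BH\bigl(D^B_{A\setminus B}u,\,v\bigr),
\]
where $H$ on the left is that of $\Gamma_\emptyset$, and $D^B$ denotes differences based at $\Gamma_B$. Let $v$ be a row, or a difference of two rows, of the inverse of $H$. By \eqref{e.green} and the induction hypothesis, a nonzero term indexed by $B\ni i$ contributes to $[D_Au](x)$ an amount
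\[
\prec\dd(x,w_i)^{-d}\,\e\,\Tr(A\setminus B,w_i)\prec\e\,\Tr(A,x).
\]
The term $D_AF$ obeys the same bound as the term $B=A$. This closes the induction. For $A=\{i\}$, the row $v$ indexed by $x$ has $[v](w_i)\prec\dd(x,w_i)^{1-d}$, which gives the second bound in \eqref{e.first}.
\end{proof}

Partition $\M$ into $O(\e^{-d})$ cells of diameter at most $\e$, indexed by points $w$ of a net. Let $F^w$ be the value of $F$ after resampling the Poisson process in the cell $w$. The inequalities of Burkholder and Minkowski give, for Hilbert-valued $F$ and $q\ge2$,
\begin{equation}\label{e.burk}
\|F-\E F\|_{L^q}\le C_q\Bigl(\sum_w\|F-F^w\|_{L^q}^2\Bigr)^{1/2}.
\end{equation}
The original and resampled graphs are both regular w.o.p. Therefore
\begin{equation}\label{e.conc}
F-\E F\prec\e^{d/2}\qquad\text{whenever $F$ satisfies \eqref{e.scalar} for $|A|=1$.}
\end{equation}

\subsection{Estimation of Solutions to the Resolvent Equation}

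The homogenized operator is
\[
\Lb f:=-\frac1{m(\alpha)}\dv\bigl(\sigma(\alpha)\nabla f\bigr).
\]
To separate the intensity from the metric we need one more observable. For a vertex $x$, count the neighbors $y$ such that, after deleting $y$, the component of $x$ still has at least $\ell^{d+2}$ vertices. Let $Y(x)$ be this number divided by the volume of the unit ball of $\R^d$, and let $Y=0$ at points that are not vertices. By (T1), $Y$ and $\mathbf 1_\Cl$ are tame.

\begin{proposition}\label{p.homog}
The functions $m$ and $\sigma$ are positive and $C^\infty$ on $J$. There is $c>0$ such that, w.o.p., for all $f$ with $\|f\|_{C^1}\le1$,
\[
\Bigl|\langle f,1\rangle-\int f\,m(\alpha)\Bigr|+\Bigl|\langle f,Y\rangle-\int f\,\alpha\,m(\alpha)\Bigr|+\max_\Cl\bigl|Pf-(1+\Lb)^{-1}f\bigr|\le\e^c .
\]
\end{proposition}

\begin{proof}
It suffices to treat a deterministic $f$. Indeed, all three terms are $\prec\|f\|_\infty$, so we can approximate $f$ with a fixed partition of unity of mesh $\e^{c'}$, take a union bound, and reduce $c$. By \eqref{e.scalar} and \eqref{e.first}, we may also discard the extra points.

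\medskip\noindent\textbf{Step 1: The first two terms.}
In normal coordinates, the graph in $B_{\ell_*}(x)$ can be coupled to agree with the flat graph of intensity $\alpha(x)$, outside an event of probability $\prec\e$. By Lemma~\ref{l.geom},
\[
\alpha(x)\P^x[x\in\Cl]-m(\alpha(x))\prec\e.
\]
The Mecke formula \cite[Chapter 4]{LP}, applied to the deleted neighbor, gives $\E^xY(x)=(\alpha(x)+O(\e))\P^x[x\in\Cl]$. A second use of that formula and \eqref{e.conc} show that the first two terms are $\prec\e$.

\medskip\noindent\textbf{Step 2: A local resolvent.}
Let $1\le r\le\e^{-1/4}$ and $Q=(1+r^2\mathsf L)^{-1}$. The matrix $Q$ is symmetric. Its row $Q(x,\cdot)$ is the law of the walk generated by $-\mathsf L$ at an independent exponential time of mean $r^2$. Let $h(y)$ be the probability that the walk from $y$ leaves $B_{r\ell^2}(x)$ before that time. Then $(1+r^2\mathsf L)h=0$ in this ball. For any cutoff $\chi$ we have the identity
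\begin{equation}\label{e.cacc}
\sum_{\text{edges}}|\nabla(\chi h)|^2=\sum\chi^2h\,\mathsf Lh+\sum_{\text{edges }\{y,y'\}}h(y)h(y')|\nabla\chi|^2 .
\end{equation}
When degrees are at most $\ell$, it gives $\sum_{B_s(x)}h^2\le\frac12\sum_{B_{s+Cr\sqrt\ell}(x)}h^2$. Iterating $\ell$ times shows that $h(x)$ is negligible. Up to a negligible error, $Q(x,\cdot)$ is therefore supported in $B_{r\ell^2}(x)$ and determined by the graph in $B_{r\ell_*}(x)$.

\medskip\noindent\textbf{Step 3: The equation for the mean.}
Let $u=Pf$. By \eqref{e.first} and \eqref{e.burk}, $u(x)-\E u(x)\prec\e$, since $\sum_w\dd(x,w)^{2-2d}\prec1$. Mollify $\E u$ at scale $\e$. This gives a deterministic $U$ with $\|U\|_{C^1}\prec1$ and $\|u-U\|_\infty\prec\e$.

Let $\|V\|_{C^2}\le1$. By Step 2, $QV-V\prec r\e$, and so $\La QV=(r\e)^{-2}(V-QV)\prec(r\e)^{-1}$. The identity $\langle f-u,QV\rangle=\langle u,\La QV\rangle$ then gives
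\[
\langle f-U,V\rangle-\langle U,\La QV\rangle\prec r^{-1}.
\]
By symmetry of $Q$ and the Mecke formula,
\[
\E\langle U,\La QV\rangle=\frac1{2r^2\e^2}\int\alpha(x)\,\E^x\Bigl[\mathbf 1_{x\in\Cl}\sum_yQ(x,y)\bigl(U(y)-U(x)\bigr)\bigl(V(y)-V(x)\bigr)\Bigr]dx .
\]
Insert a partition of unity of mesh $\e^{1/2}$ in the variable $x$. On the support of one of its members $\chi$, use normal coordinates at a point $x_0$, and freeze $\alpha$ and $\nabla V$ there. The graph in $B_{r\ell_*}(x)$ can be coupled with the flat graph of intensity $\alpha(x_0)$, with failure probability $\prec r^d\e^{1/2}$. In the flat graph, the averaged law of $v=(y-x)/\e$ does not depend on $x$. Write
\[
U(x+\e v)-U(x)=\e\int_0^1\nabla U(x+t\e v)\cdot v\,dt
\]
and translate $x$ by $t\e v$, which changes $\chi$ by $\prec r\e^{1/2}$. Lemma~\ref{l.flat} identifies the result as $\sigma_{r^2}(\alpha(x_0))\int\chi\,\nabla U\cdot\nabla V(x_0)$. Its fourth moment bound and Step 2 show that the range $|v|>r\ell^2$ is negligible. The same coupling gives $\sigma_{r^2}(\alpha(x))-\sigma_{r^2}(\alpha(x_0))\prec r^d\e^{1/2}$. Together with Step 1, we obtain
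\begin{equation}\label{e.mean}
\int\sigma_{r^2}(\alpha)\nabla U\cdot\nabla V+m(\alpha)(U-f)V\ \prec\ r^{-1}+r^d\e^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: Rate for $\sigma_T$, and smoothness.}
Take the flat unit torus, a constant $\alpha$, and $f=V=\sqrt2\cos2\pi x_1$. For $\e=r^{-2d-2}$, \eqref{e.mean} reads
\[
(4\pi^2\sigma_{r^2}+m)\int Uf-m\prec r^{-1}.
\]
The same bound holds with $\sigma_{4r^2}$ and the same $U$. Since $m\ge c$ and $\sigma_T\le C$, we get $|\sigma_{r^2}-\sigma_{4r^2}|\le Cr^{-1/2}$. Summing over dyadic scales gives $|\sigma_{r^2}-\sigma|\le Cr^{-1/2}$ on $J$. Hence, uniformly in $\alpha\in J$,
\[
\E\langle1,1\rangle=m+O(\e^c),\qquad \E\langle Pf,f\rangle=\frac{m^2}{m+4\pi^2\sigma}+O(\e^c).
\]
Let $F$ be either of these two random variables. It satisfies \eqref{e.scalar}. By the perturbation formula for Poisson processes \cite[Chapter 19]{LP},
\[
\frac{d^k}{d\alpha^k}\E F=\e^{-dk}\int\E\,D_{\{1,\dots,k\}}F\,dw_1\cdots dw_k\prec1 .
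\]
Here the cube is obtained by adding the points $w_i$, and the bound follows by integrating out the leaves of each tree in turn. The difference between the expectations at $\e$ and $\e/2$ is thus $O(\e^c)$ in $C^0(J)$, and $O(\e^{-\delta})$ in $C^k(J)$ for every $\delta>0$. By interpolation it is $O(\e^{c/(2k)})$ in $C^{k-1}(J)$. Summing over dyadic $\e$ shows that both limits are smooth. So are $m$ and $\sigma$.

\medskip\noindent\textbf{Conclusion.}
Return to a general model and take $r=\e^{-1/(2d+2)}$. Then \eqref{e.mean} holds with $\sigma$ in place of $\sigma_{r^2}$ and with right side $\e^c$. Let $\zeta=U-(1+\Lb)^{-1}f$ and $V=(1+\Lb)^{-1}\zeta$. Schauder estimates give $\|\zeta\|_{C^1}+\|V\|_{C^2}\prec1$. Hence $\int m\zeta^2\prec\e^c$. Interpolation with the $C^1$ bound gives $\|\zeta\|_\infty\le\e^{c}$ for a smaller $c$.
\end{proof}

Let $\hat\mu_1\le\hat\mu_2\le\cdots$ and $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\La$ and $\Lb$. For a given $N$, let $\Pi$ be the orthogonal projection on the first $N$ eigenvectors of $\La$ if $\hat\mu_N<\hat\mu_{N+1}$, and let $\Pi=0$ otherwise. Define $\overline\Pi$ in the same way in $L^2(m(\alpha)dx)$.

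\begin{corollary}\label{c.spec}
Fix $N$ and $\gamma>0$. W.o.p.\ $|\hat\mu_j-\mu_j|\le\e^c$ for $j\le N+1$. If $\mu_{N+1}-\mu_N\ge\gamma/2$, then also $\|\Pi f-\overline\Pi f\|\le\e^c\|f\|_{C^1}$, in the norm of $\langle\cdot,\cdot\rangle$.
\end{corollary}

\begin{proof}
On $C^1$ functions, Proposition~\ref{p.homog} compares $\langle f,f\rangle$ and $\langle Pf,f\rangle$ with their continuum versions. The min-max principle for $P$, applied to the eigenfunctions $f_j$ of $\Lb$, gives $\hat\mu_j\le\mu_j+\e^c$.

A unit eigenvector with $\hat\mu\le C$ satisfies $v=(1+\hat\mu)^dP^dv\prec1$, and then $[v]\prec\e$ by \eqref{e.first}. So it is within $\prec\e$ of a function with $C^1$ norm $\prec1$. The min-max principle for $(1+\Lb)^{-1}$ now gives the opposite inequality.

Finally, $\|Pf_j-(1+\mu_j)^{-1}f_j\|\le C\e^c$. Given the gap, $\|\Pi f_j-f_j\|\le C\e^c$ for $j\le N$. The $\Pi f_j$ thus form a basis of the range of $\Pi$ that is orthonormal up to $C\e^c$. Expanding $\Pi f$ in this basis proves the last claim.
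\end{proof}

\subsection{The Statistic and its Limit}

A map $\Phi:\M\to\R^N$ is \emph{free} if the vectors $\partial_i\Phi$ and $\partial_i\partial_j\Phi$, $i\le j$, are linearly independent at every point. Free embeddings exist and form an open set in $C^2$.

For $\theta\in\mathbf M$ put $\alpha=\kappa\rho$. By Proposition~\ref{p.homog}, $\Lb$ has smooth coefficients, so its eigenfunctions span a dense subspace of $C^2(\M)$. Hence its first $N$ eigenfunctions give a free embedding when $N$ is large. If $N$ is chosen at a spectral gap, this persists for nearby models. By compactness, one $N_0$ works for all of $\mathbf M$ and all $N\ge N_0$. Also by compactness, there are $N_1$ and $\gamma\in(0,1)$ such that every model has
\begin{equation}\label{e.gap}
\mu_{N+1}-\mu_N\ge2\gamma\qquad\text{for some }N\in[N_0,N_1].
\end{equation}

\begin{definition}[Framed models]
A \emph{framed model} $\Theta=(g,\alpha,\Phi)$ consists of a model in $\mathbf M$, an $N\in[N_0,N_1]$ with $\mu_{N+1}-\mu_N\ge\gamma$, and a map $\Phi:\M\to\R^N$ whose components are an orthonormal basis of the range of $\overline\Pi$.
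\end{definition}

Framed models again form a smoothly compact family. Fix $h\in C_c^\infty(\R)$ with $h(t)=t^{-1/2}$ on $[1/2,2]$. Fix an integer $j>N_1/2+4$, so that $y\mapsto\delta_y\in H^{-j}(\R^N)$ has four bounded derivatives. For a graph on $\M$ and any smooth $\Phi:\M\to\R^N$, define
\begin{gather*}
\mathsf M:=\langle\Pi\Phi,(\Pi\Phi)^{\mathsf T}\rangle,\qquad \widehat\Phi:=h(\mathsf M)\,\Pi\Phi,\\
S:=\Bigl(\e^d\sum_{x\in\Cl}\delta_{\widehat\Phi(x)},\ \ \e^d\sum_{x\in\Cl}Y(x)\,\delta_{\widehat\Phi(x)},\ \ \langle\La\widehat\Phi,\widehat\Phi^{\mathsf T}\rangle\Bigr)\in H^{-j}\times H^{-j}\times\R^{N\times N}.
\end{gather*}
If the spectrum of $\mathsf M$ lies in $[1/2,2]$, then $\widehat\Phi$ is an orthonormal basis of the range of $\Pi$. The positions of the vertices and the map $\Phi$ serve only to select this basis. Replacing $\Phi$ by $O\Phi$, with $O$ orthogonal, replaces $\widehat\Phi$ by $O\widehat\Phi$ and acts isometrically on $S$.

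Define $\overline S(\Theta)$ by the same formulas, with $\overline\Pi$, $\Lb$, $m(\alpha)dx$ and $\alpha$ in place of $\Pi$, $\La$, $\e^d\sum_\Cl$ and $Y$. For a framed model,
\[
\overline S(\Theta)=\bigl(\Phi_*(m(\alpha)dx),\ \Phi_*(\alpha\,m(\alpha)dx),\ \Lambda\bigr),\qquad\text{where }\Lb\Phi=\Lambda\Phi .
\]

\begin{lemma}[Stability]\label{l.stab}
There is $\Delta_0>0$ with the following property. If two framed models with the same $N$ satisfy $\Delta:=\|\overline S(\Theta)-\overline S(\Theta')\|\le\Delta_0$, there is a diffeomorphism $\Psi:\M\to\M'$ such that, for all $k$ and $\delta\in(0,1)$,
\[
\|\Psi^*\Theta'-\Theta\|_{C^k}\le C_{k,\delta}\,\Delta^{1-\delta}.
\]
\end{lemma}

\begin{proof}
Call a tensor \emph{small} if its $C^k$ norm is at most $C_{k,\delta}\Delta^{1-\delta}$ for all $k,\delta$. If $\zeta$ is bounded in every $C^k$, interpolation gives $\|\zeta\|_{C^k}\le C_{k,\delta}\|\zeta\|_{L^2}^{1-\delta}$. Such a $\zeta$ is therefore small as soon as
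\begin{equation}\label{e.small}
\|\zeta\|_{L^2}^2\le C\Delta\|\zeta\|_{C^j}.
\end{equation}

The submanifolds $\Sigma=\Phi(\M)$ and $\Sigma'=\Phi'(\M')$ are the supports of the first components of $\overline S$. They coincide when $\Delta=0$. By compactness, for $\Delta\le\Delta_0$ we have $\Sigma'=\{y+\nu(y):y\in\Sigma\}$, where $\nu$ is a normal field that is close to zero in $C^1$ and bounded in every $C^k$. Define $\Psi$ by $\Phi'\circ\Psi=\Phi+\nu\circ\Phi$. Both $\Psi$ and its inverse are bounded in every $C^k$. From now on all primed objects are pulled back by $\Psi$.

Let $p$ be the nearest point projection on $\Sigma$. Let $\chi$ be a cutoff supported in a tubular neighborhood of $\Sigma$ of fixed width, equal to one on $\Sigma\cup\Sigma'$. Test the first components of $\overline S$ against $\chi(y)\,(y-p(y))\cdot\nu(p(y))$. This function vanishes on $\Sigma$ and equals $|\nu\circ p|^2$ on $\Sigma'$, so \eqref{e.small} holds for $\nu$.

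Next let $\zeta$ be the density of $m(\alpha')dx'-m(\alpha)dx$, viewed as a function on $\Sigma$. Testing against $\chi\cdot(\zeta\circ p)$ gives \eqref{e.small} for $\zeta$. The second components give the same for $\alpha'm(\alpha')dx'-\alpha\,m(\alpha)dx$. Taking the quotient of the two measures, we conclude that $\alpha'-\alpha$ is small, as is $\Phi'-\Phi$.

Finally,
\[
(\Lb'-\Lb)\Phi=\Lambda'\Phi'-\Lambda\Phi+\Lb'(\Phi-\Phi')
\]
is small. The operator $\Lb'-\Lb$ has no zeroth order term and $\Phi$ is free, so its coefficients are small. The principal symbol of $\Lb$ is $(\sigma/m)(\alpha)\,g^{-1}$, and $\sigma/m$ is smooth and positive. Hence $g'-g$ is small.
\end{proof}

\subsection{The Bias is a Contraction}

Let $\Theta=(g,\alpha,\Phi)$ be smooth and within a fixed small $C^4$ distance of a framed model. Let $E(\Theta)$ be the expectation of $S$ for the Poisson graph with the geodesic rule, and set
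\[
\mathbf b(\Theta):=E(\Theta)-\overline S(\Theta).
\]
Both terms are invariant under pullback by diffeomorphisms. By Proposition~\ref{p.homog} and Corollary~\ref{c.spec}, there is $c_0\in(0,1/2)$ with
\begin{equation}\label{e.bias}
\|\mathbf b(\Theta)\|\le\e^{c_0}.
\end{equation}

By Corollary~\ref{c.spec}, w.o.p.\ $\Pi\Phi$ and $\La\Pi\Phi$ are integrals of $(\La-z)^{-1}\Phi$ over a deterministic contour at distance at least $c$ from the spectrum. They are therefore tame. By (T1)--(T3), $S\prec1$ and
\begin{equation}\label{e.DS}
D_{\{1\}}S\prec\e^d,\qquad D_{\{1,2\}}S\prec\e^d\,\dd(w_1,w_2)^{-d}.
\end{equation}
Here we include the separation of the contour from the spectrum in the meaning of ``regular''. Changing the value of $\Phi$ at one vertex $y$ by $O(\tau)$ changes $\Pi\Phi(x)$ and $\La\Pi\Phi(x)$ by $\prec\tau\,\dd(x,y)^{-d}$, by \eqref{e.green}. It thus changes $S$ by $\prec\tau\e^d$.

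\begin{proposition}\label{p.contr}
Let $\Theta$ be a framed model. Let $\Theta'$ be a smooth triple on the same manifold with $t:=\|\Theta'-\Theta\|_{C^4}\le\e^{c_0/2}$. Then
\[
\|\mathbf b(\Theta')-\mathbf b(\Theta)\|\le\e^{c_0/4}\,t .
\]
\end{proposition}

\begin{proof}
We may assume $t>0$. Put $s_1=\e^{c_0/2}$, and prolong the segment beyond $\Theta'$ by setting
\[
\Theta_s=(g_s,\alpha_s,\Phi_s):=\Theta+s\,(\Theta'-\Theta)/t,\qquad 0\le s\le s_1 .
\]
Write $\E_s$ for the expectation under $(g_s,\alpha_s)$, $S_s$ for the statistic built from $\Phi_s$, and $E(s)=\E_sS_s$. The derivatives $\partial_sS_s$ and $\partial_s^2S_s$, taken on a fixed graph, are built from tame functions in the same way as $S_s$. They too are $\prec1$ and satisfy \eqref{e.DS}.

\medskip\noindent\textbf{Step 1: A Russo formula.}
In $g$-polar coordinates at $x$, the boundary of the $g_s$-ball of radius $\e$ is parametrized by
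\[
y_s=\exp_x\bigl(\e\,r_s(x,\omega)\,\omega\bigr),\qquad|\omega|=1 .
\]
After rescaling by $\e$, the metrics $g_s$ are nearly Euclidean, bounded in $C^4$, and affine in $s$. By the implicit function theorem, $r_s$ has two bounded derivatives in $s$.

Let $D_xS$ be the effect of adding a vertex at $x$. When $x,y$ are extra points, let $D_{xy}S$ be the value with the edge $xy$ minus the value without it. We claim that
\begin{equation}\label{e.russo}
E'(s)=\E_s[\partial_sS_s]+\e^{-d}\int p_s(x)\,\E_s[D_xS_s]\,dx+\e^{-d}\iint q_s(x,\omega)\,\E_s^{x,y_s}[D_{xy_s}S_s]\,d\omega\,dx .
\end{equation}
Here $p_s=\partial_sa_s$, where $a_s$ is the density of $\alpha_s\,d\mathrm{vol}_{g_s}$ with respect to $dx=d\mathrm{vol}_g$. The weight $q_s$ is $\frac12a_s(x)a_s(y_s)r_s^{d-1}\partial_sr_s$ times the Jacobian of $\exp_x$. Both weights are bounded and Lipschitz in $s$.

To verify \eqref{e.russo}, keep $\e$ fixed. Couple the processes at $s$ and $s+\tau$ so that they share a Poisson process of the smaller intensity. Outside an event contributing $O_\e(\tau^2)$, the graphs differ by at most one vertex or one edge. The Mecke formula gives the second term for the vertex. For the edge, it gives an integral over pairs $(x,y)$ with $y$ between the two balls centered at $x$. Since $\E_s^{x,y}[D_{xy}S_s]$ is continuous in $y$, dividing by $\tau$ and letting $\tau\to0$ gives the third term.

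\medskip\noindent\textbf{Step 2: The oscillation of $E'$.}
Let $0\le\tau\le\e^{3d}$. We compare each expectation in \eqref{e.russo} at $s$ and $s+\tau$ under the same coupling. In the third term we regard $y_s$ and $y_{s+\tau}$ as a single vertex. Replacing $\Phi_s$ by $\Phi_{s+\tau}$, and changing the point at which $\Phi$ is evaluated for this vertex, alters $D_xS$ and $D_{xy}S$ by $\prec\tau\e^d$.

Apart from the distinguished edge, a given cell $w$ contains a discrepancy between the two graphs with probability at most $C\tau$. These events are independent for cells more than $10\e$ apart. So outside an event of probability $C\e^{-2d}\tau^2\le C\tau\e^d$, either there is no discrepancy, or all of them lie in $B_{20}(w)$ for a cell $w$ that contains one. In the latter case the two graphs, each taken with and without the distinguished vertex or edge, form a cube with sites $x$ and $w$. Each of the four is admissible, and hence regular w.o.p. By \eqref{e.DS}, the expectations of $D_xS$ and $D_{xy}S$ change by
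\[
\prec\tau\e^d+\sum_w\tau\,\e^d\,\dd(x,w)^{-d}\prec\tau\e^d,
\]
up to a negligible error. In the same way, using first differences only, $\E_s[\partial_sS_s]$ changes by $\prec\tau$, up to a negligible error. Thus $E'(s+\tau)-E'(s)\prec\e^{3d}$. Summing over steps of length $\e^{3d}$ shows that the oscillation of $E'$ on $[0,s_1]$ is $\prec s_1$.

\medskip\noindent\textbf{Conclusion.}
Since $m$ and $\sigma$ are smooth, the operators $\Lb_s:C^{2,1/2}\to C^{0,1/2}$ have two bounded derivatives in $s$. The same holds for their Riesz projections, and so for $\overline S(\Theta_s)$. The derivative of $\beta(s):=\mathbf b(\Theta_s)$ therefore has oscillation $\prec s_1$ on $[0,s_1]$. By \eqref{e.bias}, its mean over this interval has norm at most $2\e^{c_0}/s_1=2s_1$. Hence $\|\beta'\|\le\e^{c_0/4}$ throughout. Integrate from $0$ to $t$.
\end{proof}

\subsection{Proofs of Theorem~\ref{t.upper} and Corollary~\ref{c.dense}}

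\begin{proof}[Proof of Theorem~\ref{t.upper}]
Fix $0<\delta<c_0/(4d)$ and set $\eta=\e^{-\delta}\eta_n$. Note that $c\e^{d/2}\le\eta\le\e^{c_0}$.

\medskip\noindent\textbf{Step 1: The estimator.}
Call $(x_1,\dots,x_n)\in\M^n$ \emph{typical for $\theta$} if its graph satisfies the following.
\begin{enumerate}
\item[(i)] $|\hat\mu_i-\mu_i|\le\gamma/4$ for $i\le N_1+1$.
\item[(ii)] For every framed model $\Theta$ over $\theta$, the spectrum of $\mathsf M$ lies in $[1/2,2]$ and $\|S-E(\Theta)\|\le\eta$.
\end{enumerate}
By orthogonal equivariance, (ii) needs to be checked for only one $\Phi$ for each $N$.

For a Poisson sample and the geodesic rule, (i) and (ii) hold w.o.p.\ by Proposition~\ref{p.homog}, Corollary~\ref{c.spec}, \eqref{e.conc} and \eqref{e.DS}. For the Euclidean rule we must also compare $\E S$ with $E(\Theta)$. Change from one rule to the other cell by cell, at each step switching the rule for the pairs that have a point in the current cell. All the intermediate graphs are admissible. A step changes the graph with probability $O(\e^2)$, and only near that cell. By \eqref{e.DS},
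\[
\E S-E(\Theta)\prec\e^{-d}\cdot\e^2\cdot\e^d=\e^2,
\]
which is within the tolerance $\eta$ for this rule.

The Poisson sample has exactly $n$ points with probability at least $cn^{-1/2}$. Conditioning on this event shows that the independent sample is also typical w.o.p.

Let $\hat\theta(\mathcal G_n)$ be any model of the class that has a typical configuration with graph $\mathcal G_n$. If there is none, use a fixed model. There are finitely many graphs on $n$ vertices, so this choice is measurable. It remains to bound $\dist_k(\theta,\theta')$ when one graph comes from typical configurations for both $\theta$ and $\theta'$.

\medskip\noindent\textbf{Step 2: Aligning the frames.}
Choose $N$ as in \eqref{e.gap} for $\theta$. By (i), the corresponding gap of $\theta'$ is at least $\gamma$. Choose framed models $\Theta,\Theta'$ with this $N$. The objects $\Cl$, $\La$, $\Pi$ and $Y$ depend only on the abstract graph. By (ii), $\widehat\Phi$ and $\widehat\Phi'$ are orthonormal bases of the same space. After rotating $\Phi'$, they are equal. The two values of $S$ then coincide, so $\|E(\Theta)-E(\Theta')\|\le2\eta$. Hence
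\begin{equation}\label{e.final}
\Delta:=\|\overline S(\Theta)-\overline S(\Theta')\|\le2\eta+\|\mathbf b(\Theta)-\mathbf b(\Theta')\| .
\end{equation}

\medskip\noindent\textbf{Step 3: Removing the bias.}
By \eqref{e.bias} and \eqref{e.final}, $\Delta\le4\e^{c_0}$. Lemma~\ref{l.stab} gives $\Psi$ with
\[
\|\Psi^*\Theta'-\Theta\|_{C^4}\le C\Delta^{1-\delta}\le\e^{c_0/2}.
\]
Since $\mathbf b(\Psi^*\Theta')=\mathbf b(\Theta')$, Proposition~\ref{p.contr} and \eqref{e.final} give
\[
\Delta\le2\eta+C\e^{c_0/4}\Delta^{1-\delta}.
\]
So either $\Delta\le4\eta$, or $\Delta\le C\e^{c_0/(4\delta)}\le C\e^d\le\eta$. In both cases Lemma~\ref{l.stab} yields $\dist_k(\theta,\theta')\le C_{k,\delta}\,\eta^{1-\delta}$. As $\delta$ is arbitrarily small, this proves the probability bound. The statement about the risks follows from it and Theorem~\ref{t.lower}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.dense}]
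The two spheres in Section~\ref{s.lower} give the lower bound $c\e_n^2$ for any sample size. For the upper bound, choose $\kappa$ with $\alpha_c/\rho_{\min}<\kappa<\liminf n\e_n^d$, and keep only the first $\lfloor\kappa\e_n^{-d}\rfloor$ vertices. By Theorem~\ref{t.upper}, the risk is at most $\e_n^{-\delta}(\e_n^{d/2}+\e_n^2)$ for every $\delta>0$ and all large $n$.
\end{proof}

\appendix
\section{Proofs of Some Technical Lemmas}\label{app}

In this appendix lengths are measured in units of $\e$.

\subsection{Proof of Lemma~\ref{l.geom}}

Call a cube of side $L$ \emph{well connected} if the graph inside it has exactly one component of diameter greater than $L/100$, and every point of the cube is within $L/100$ of that component. For a constant intensity $\alpha_0>\alpha_c$ on $\R^d$, the probability of this event tends to one as $L=3^i\to\infty$. This is \cite[Proposition 3]{Pen95}, in the form of \cite[Proposition 2.2]{AV1}.

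Fix a small $p>0$, and for each $\alpha_0\in J$ choose $L$ with failure probability less than $p/2$. Suppose that $\alpha(z)$ is close to $\alpha_0$ and that there are no extra points. In normal coordinates at $z$, each cube of side $L$ in $B_{30\ell}(z)$ then fails with probability at most $p$, by coupling with the flat graph. Finitely many values of $\alpha_0$ cover $J$.

Use the overlapping cubes centered on $(L/2)\mathbb Z^d$. The large components of adjacent well connected cubes meet, since the first contains a long path in the overlap. Failures have finite range of dependence. Counting paths shows that, with probability at least $1-Ce^{-cs}$, every cluster of failing cubes meeting $B_{20s}(z)$ has diameter less than $s/100$, with diagonal adjacency allowed. The outer boundary of such a cluster is connected \cite{Tim}. So the well connected cubes meeting $B_{11s}(z)$ that no such cluster encloses are linked within $B_{20s}(z)$. A path of diameter at least $s$ must visit the central part of one of them.

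We conclude that the following event $\mathcal U(z,s)$ has probability at least $1-Ce^{-cs}$: the graph in $B_{20s}(z)$ has a component that comes within $s$ of every point of $B_{10s}(z)$ and contains every path in $B_{10s}(z)$ of diameter at least $s$. This holds for $s\le\ell$, and on $\R^d$ for all $s$.

W.o.p.\ $\mathcal U(z,\ell)$ holds at all points of a unit net, and all balls $B_2(z)$ have at most $\ell/2$ points. The local components then join into a single one. Every other component has diameter $O(\ell)$, and so has $O(\ell^{d+1})$ vertices. This proves the first assertion. Extra points can only merge boundedly many groups of small components, of total diameter $O(\ell)$, or attach them to the large one. So the assertion persists.

If $\mathcal U(z,s')$ holds at all dyadic scales $s'\ge s$ in the allowed range, the corresponding components are nested and belong to the large cluster. This gives both tail bounds. \qed

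\medskip
We record a consequence. Work on $\R^d$, or in a chart where the metric is nearly Euclidean. Fix a smooth even probability density $\varphi$ supported in the unit ball. For $u$ on the cluster, put $\tilde u=(u\circ\pi)*\varphi$ and
\[
h_u(z)^2:=W(z)^{-d-1}\!\!\sum_{\text{edges in }\Cl\cap B_{W(z)}(z)}\!\!|\nabla u|^2,\qquad
Z_0(z)^2:=W(z)^{d+1}\,\#\{\text{vertices in }B_{W(z)}(z)\}.
\]
Cauchy--Schwarz along a simple path gives
\begin{equation}\label{e.ext}
|\nabla\tilde u(z)|+\sup_{B_2(z)}|u-\tilde u(z)|\le CZ_0(z)\,h_u(z).
\end{equation}
In $\int h_u^2$ each edge has total weight at most $C\sum_{s\text{ dyadic}}s^{-1}\le C$. By Lemma~\ref{l.geom}, $Z_0$ has bounded moments of all orders, and on $\M$ it is w.o.p.\ at most $\ell^C$.

\subsection{Proof of Lemma~\ref{l.flat}}

We use the resolvent method of \cite{KV}. Let $X$ be the position at an exponential time of mean $T$ of the walk generated by $-\mathsf L$. The environment seen from the walk is reversible under $\mathbf E$, and degrees have all moments. Counting jumps shows that the displacement has $q$-th moment $O(T^q)$ for each $q$.

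Let $\psi_T(x)=E_x[e\cdot X]$ and $\phi_T=\psi_T-e\cdot x$. Then $\phi_T$ is stationary and $\mathsf L\psi_T=-\phi_T/T$. So $\phi_T$ is the minimizer in \eqref{e.sigma}. The stationary function $v(x)=\operatorname{Var}_x(e\cdot X)$ satisfies
\[
(1+T\mathsf L)v(x)=\phi_T(x)^2+T\sum_{y\sim x}\bigl(\psi_T(y)-\psi_T(x)\bigr)^2 .
\]
Applying $\mathbf E$ gives $\mathbf E[v+\phi_T^2]=2T\sigma_T$. With rotation invariance, this is the second moment identity. Since $\tilde\psi_T-e\cdot x$ is stationary, \eqref{e.ext} gives $1=\E\,\partial_e\tilde\psi_T\le C\sigma_T^{1/2}$. Hence $\sigma>0$. \qed

\medskip
We need two more facts about $\phi_T$. Let $K=\sqrt T$ and $\varphi_K=K^{-d}\varphi(\cdot/K)$. For a function $\psi$ on the cluster, define its averaged flux by
\[
\mathbf j[\psi](z):=\sum_{\text{edges }\{x,y\}}\bigl(\psi(y)-\psi(x)\bigr)(y-x)\int_0^1\varphi_K\bigl(x+t(y-x)-z\bigr)\,dt .
\]
Then, as $T\to\infty$,
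\begin{equation}\label{e.corr}
K\,\mathsf L\psi_T=-\phi_T/\sqrt T\to0\quad\text{and}\quad\mathbf j[\psi_T](0)\to\sigma e\qquad\text{in every }L^q,\ q<\infty .
\end{equation}

For the first limit, test the equation with $\phi_T^{q-1}$ for even $q$. Young's inequality on each edge gives $T^{-1}\mathbf E\phi_T^q\le C_q\mathbf E[\deg(0)\,\phi_T^{q-2}]$. So $\phi_T/\sqrt T$ is bounded in every $L^q$. It tends to zero in $L^2$, because $T^{-1}\mathbf E\phi_T^2\le\sigma_T-\sigma$.

For the second, $\nabla\psi_T$ is a minimizing family for \eqref{e.sigma} with $T=\infty$. It therefore converges in $L^2$ to the projection $g_e$ of the edge field $e\cdot y$ on the orthogonal complement of the stationary gradients. By orthogonality and rotation invariance,
\[
\tfrac12\mathbf E\sum_{y\sim0}g_e(0,y)\,y\cdot e'=\tfrac12\mathbf E\sum_{y\sim0}g_e(0,y)g_{e'}(0,y)=\sigma\,e\cdot e' .
\]
The mean ergodic theorem gives $\mathbf j[\psi_T](0)\to\sigma e$ in $L^1$. Finally, \eqref{e.cacc} with a cutoff at scale $K$ gives
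\[
|\mathbf j[\psi_T](0)|\le CK^{-d}\sum_{x\in\Cl_\infty\cap B_{5K}(0)}(1+\deg x)\bigl(1+\phi_T(x)^2/T\bigr).
\]
The right side is bounded in every $L^q$, and \eqref{e.corr} follows.

\subsection{Proof of Lemma~\ref{l.decay}}

We show that there is $C_0$ with the following property. Fix $\delta>0$ and $\vartheta\in(0,1/20)$. For deterministic $w$ and $R\in[\e^{-\delta},\e^{\delta-1}]$, w.o.p.\ every solution of $(1+\La)u=0$ in $\Cl\cap B_R(w)$ satisfies
\begin{equation}\label{e.onestep}
\En(u;B_{\vartheta R}(w))\le C_0\vartheta^d\,\En(u;B_R(w)).
\end{equation}
This suffices. Indeed, choose $\vartheta$ with $C_0\le\vartheta^{-\delta}$, and take a union bound over a net of centers and over the radii $\vartheta^{-i}$. Iterating \eqref{e.onestep} and using \eqref{e.local} proves the lemma with a loss $\e^{-C\delta}$. The scales outside the stated range cost a further factor $\e^{-C\delta}$.

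\medskip\noindent\textbf{Step 1: A deterministic sequence.}
Suppose that \eqref{e.onestep} fails with probability at least $\e^q$, for some $q$, along a sequence of admissible graphs with $\e\to0$. Pass to a subsequence with $\alpha(w)\to\alpha_0$, and use normal coordinates at $w$. Note that $R\to\infty$ and $\e R\to0$.

Let $Z(z)$ be a function of the vertices, the edges and the cluster seen from $z$ within a fixed radius, bounded by a polynomial in the number of those vertices. By local coupling and Lemma~\ref{l.geom}, $\E Z(z)$ converges, uniformly on $B_R$, to its value in the flat graph of intensity $\alpha_0$. W.o.p.\ $Z$ agrees with a field bounded by $\ell^C$ whose range of dependence is $C\ell_*$. By Hoeffding's inequality, for each fixed $a\in(0,1]$ the average of $Z$ over $B_{aR}$ is w.o.p.\ within any fixed tolerance of that value. In the same way, the averages of any fixed power of $Z_0$ are w.o.p.\ bounded by a constant independent of $a$. Extra points can be ignored here, since they change the averages by $O(\ell^CR^{-d})$.

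We will use only countably many such fields. By a diagonal argument, we can choose realizations along which all these averages behave as stated and Lemma~\ref{l.geom} holds, while \eqref{e.onestep} fails for some $u$. Normalize $\En(u;B_R)=R^d$.

\medskip\noindent\textbf{Step 2: Compactness.}
By \eqref{e.ext} and H\"older's inequality, there are constants $\bar u$ such that $R^{-1}(\tilde u(R\,\cdot)-\bar u)$ is bounded in $W^{1,p}(\{|x|<1/2\})$ for every $p<2$, with bounds independent of $\vartheta$. Along a subsequence it converges to some $u_\infty$, weakly in these spaces and strongly in $L^{p_1}$ for some $p_1>2$.

\medskip\noindent\textbf{Step 3: The limit is harmonic.}
Fix $T$. For $i=1,\dots,d$, let $\phi^i$ be a bounded function of the points within a fixed radius that approximates, in $L^6(\mathbf E)$, the function $\phi_T$ for the direction $e_i$ and the intensity $\alpha_0$. Evaluate $\phi^i$ on our configurations, and put $\psi^i=x_i+\phi^i$.

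Let $\zeta\in C_c^\infty(\{|x|<1/4\})$ and $\zeta_i=(\partial_i\zeta)(\cdot/R)$. Test the equation against $R\zeta(\cdot/R)+\sum_i\phi^i\zeta_i$. The difference of this function along an edge is $\sum_i\zeta_i\nabla\psi^i+O(1/R)$, and the mass term contributes $O(\e R^{d+1})$. Hence
\[
R^{-d}\sum_i\sum_{\text{edges}}\zeta_i\,\nabla u\,\nabla\psi^i\longrightarrow0 .
\]
Write $u=u_K+(u-u_K)$ with $u_K=\tilde u*\varphi_K$, and sum by parts in the second term. This gives
\begin{equation}\label{e.tartar}
R^{-d}\sum_i\Bigl(\int\zeta_i\,\nabla\tilde u\cdot\mathbf j[\psi^i]+\sum_{\Cl}\zeta_i\,(u-u_K)\,\mathsf L\psi^i\Bigr)\longrightarrow0 .
\end{equation}
By \eqref{e.ext} and the usual potential estimate,
\[
\sup_{B_1(z)}|u-u_K|\le C\int_{|z'-z|\le K+3}Z_0(z')h_u(z')(1+|z-z'|)^{1-d}\,dz' .
\]
By Young's inequality, the right side has averaged $L^{3/2}(B_{R/3})$ norm at most $CK$. Applying H\"older's inequality and Step 1 in \eqref{e.tartar}, we obtain
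\[
\sigma(\alpha_0)\Bigl|\int\nabla u_\infty\cdot\nabla\zeta\Bigr|\le C_\zeta\sum_i\Bigl(\bigl\|\mathbf j[\psi^i](0)-\sigma(\alpha_0)e_i\bigr\|_{L^3}+K\Bigl\|\sum_{\Cl_\infty\cap B_1(0)}|\mathsf L\psi^i|\Bigr\|_{L^3}\Bigr),
\]
where the norms refer to the flat graph. Let $\phi^i\to\phi_T$, and then $T\to\infty$. By \eqref{e.corr} the right side tends to zero. Since $\sigma(\alpha_0)>0$, the function $u_\infty$ is harmonic in $\{|x|<1/4\}$.

\medskip\noindent\textbf{Conclusion.}
Adjust $\bar u$ so that $u_\infty(0)=0$. Then $|u_\infty(x)|\le C|x|$ for $|x|\le1/5$. By \eqref{e.ext}, Step 1 and the strong convergence in $L^{p_1}$,
\[
\limsup R^{-d-2}\sum_{\Cl\cap B_{aR}}(1+\deg)(u-\bar u)^2\le Ca^{d+2}\qquad\text{for }a\in\{3\vartheta,\,1/6\}.
\]
In this bound, replacing $u$ by $\tilde u$ costs only $O(\ell^CR^{-2})$.

Apply \eqref{e.cacc} to $u-\bar u$, with a cutoff between $B_{\vartheta R}$ and $B_{2\vartheta R}$. The term containing $\mathsf Lu=-\e^2u$ is $O(\e R^{d+1})$. So the edge part of $R^{-d}\En(u;B_{\vartheta R})$ is at most $C\vartheta^d+o(1)$.

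For the mass part, note that $\e^2R^{-d}\sum_{\Cl\cap B_{R/6}}(u-\bar u)^2\to0$. Since $\Cl$ has limiting density $m(\alpha_0)\ge c$, the normalization gives $\e^2\bar u^2\le C$. The mass part is therefore also at most $C\vartheta^d+o(1)$. These constants do not depend on $\vartheta$ or $\delta$. For a large enough $C_0$, this contradicts the failure of \eqref{e.onestep}. \qed

\end{document}
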